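\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{The number of null steps of a descent subgradient method\\
on convex objectives in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descent subgradient methods search for a direction by repeatedly taking the
least norm element of the convex hull of the subgradients collected so far. For
an $L$-Lipschitz objective and a stationarity tolerance $\delta$, the known
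bound on the number of consecutive null steps is $O(L^2/\delta^2)$. We prove the
bound $O(\log^n(L/\delta))$ for convex objectives on $\R^n$, provided that all
subgradients are kept and the first trial step is accepted whenever it gives
sufficient decrease. The constant depends on $n$, but not on the objective. For
every $n\geq3$ the exponent $n$ is exact, even for piecewise linear objectives.
The upper bound persists for $\rho$-weakly convex objectives if the search
radius is $O(\delta/\rho)$, and it fails for general smooth nonconvex objectives
in the plane. We also obtain bounds of order $\log^{n+1}(1/\delta)$, in fixed
dimension, for three methods of convex optimization with full memory: the fully
corrective Frank--Wolfe method on smooth objectives, the null step loop of the
proximal bundle method, and Kelley's method with lexicographic tie-breaking.
\end{abstract}

\noindent\textbf{AMS classification:} 65K05, 90C25, 90C26, 90C60

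\section{Introduction}

This paper concerns the cost of finding a descent direction for the problem
\begin{equation}\label{main}
\min\ f(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where $f$ is locally Lipschitz and is known through its values and arbitrary
subgradients. The method of Maleknia and Soleimani-damaneh \cite{MS} stores
subgradients from an $\varepsilon$-neighborhood of the current point and tries
the direction opposite to the least norm element of their convex hull. If the
trial fails, one more subgradient is stored. This is a \emph{null step}. Null
steps continue until descent occurs or the least norm is at most a tolerance
$\delta$. The case made in \cite{MS} for this sequential procedure is that it
needs fewer subgradients than gradient sampling, and Remark~1 there raises the
concern that it may nevertheless run for a long time. We ask how long it can run.

\subsection{Literature review}

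The least norm search goes back to Wolfe \cite{Wolfe} and Lemar\'echal
\cite{Lem}. Goldstein \cite{Gold} and Mifflin \cite{Mif} supplied the tools for
nonconvex objectives. The usual analysis compares the new least norm element
with the segment joining the old one to the new subgradient. It gives
$O(L^2/\delta^2)$ null steps for an $L$-Lipschitz objective; see Zhang et al.\
\cite{Zhang} and Kong and Lewis \cite{KL}. This argument uses only two vectors,
so it cannot detect any benefit from storing more. To our knowledge, no better
bound that is uniform in $f$ has been available for a general fixed $n$, even
when $f$ is convex.

Recent lower bounds concern the whole Lipschitz class. Kornowski \cite{Kor1}
showed that the dimension-free rate of \cite{Zhang} is optimal among
zero-respecting methods in high dimension. Kornowski \cite{Kor2} and Ding and
Yuan \cite{DY} proved deterministic lower bounds that are exponential in $n$. In
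low dimension, Davis et al.\ \cite{Davis} obtained a logarithmic number of trial
directions by replacing the least norm rule with a cutting-plane subroutine.
These results do not determine the behavior of the least norm rule in fixed
dimension.

If $f$ is a support function and the current point is the origin, the search is
an instance of the fully corrective Frank--Wolfe method. On a polytope it
converges linearly \cite{LJ}, but the rate involves the pyramidal width, which
can be arbitrarily small in fixed dimension. De Loera et al.\ \cite{DHR} showed
that a related algorithm of Wolfe can take exponentially many steps in the
dimension. For the proximal bundle method, the general estimates are polynomial
in the inverse accuracy \cite{DG}. Kelley's method \cite{Kelley} can really take
polynomially many steps in fixed dimension, by an example of Nemirovski
\cite[Chapter XV]{HUL} which chooses freely among the minimizers of the model.

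\subsection{The main results}

Let $N_n(L/\delta)$ be the largest number of null steps that the search, as
stated in Algorithm~\ref{alg}, can take on a convex $L$-Lipschitz function of
$n$ variables. Theorems~\ref{upper} and~\ref{lower} show that
\[
N_n(L/\delta)=\Theta\big(\log^n(L/\delta)\big)\quad\text{as }L/\delta\to\infty,
\qquad\text{for every fixed }n\geq3 .
\]
Thus the stored subgradients reduce the polynomial estimate to a polylogarithmic
one, with no growth condition, smoothness or condition number. On the other
hand, they do not give a linear rate that is uniform in $f$.

The upper bound also holds for $\rho$-weakly convex functions when
$\rho\varepsilon/\delta$ is bounded. For fixed $\rho$, this covers the schedule
$\delta=10\varepsilon$ used in the experiments of \cite{MS}. Some restriction on
nonconvexity is needed: without one, the search can take a constant multiple of
$L/\delta$ null steps in $\R^2$.

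The proof of the upper bound starts from the fact that each least norm element
is determined by at most $n$ subgradients. We show that any stretch of
iterations splits into $O(\log(L/\delta))$ pieces, in each of which at least one
fewer of the determining subgradients is recent. The splitting can be repeated
only $n$ times. Counting the members of an optimal basis is in the spirit of
Clarkson \cite{Clarkson}, and our volume estimate is of the kind familiar from
cutting-plane theory. The lower bound nests slow runs inside one another, in the
spirit of Klee and Minty \cite{KM}.

\subsection{Outline}

Section~\ref{s2} states the search and its dual form. Section~\ref{s3} proves a
counting theorem for sequences of cuts. The upper and lower bounds are
established in Sections~\ref{s4} and~\ref{s5}. Section~\ref{s6} treats two
related methods, and Section~\ref{s7} contains closing remarks. Kelley's method
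is studied in Appendix~\ref{app}.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,\varepsilon)$ for the
open ball, $e_i$ for the coordinate vectors, and $\partial f$ for the Clarke
subdifferential. An \emph{interval} of indices is a set of consecutive integers.
For $\rho\geq0$, we call $f$ \emph{$\rho$-weakly convex} on a ball if
\begin{equation}\label{wc}
f(y)\geq f(y')+\xi^T(y-y')-\tfrac\rho2\|y-y'\|^2
\end{equation}
for all $y,y'$ in the ball and all $\xi\in\partial f(y')$. Convex functions
satisfy \eqref{wc} with $\rho=0$.

\begin{algo}[Least norm search]\label{alg}\ \\
\textbf{Inputs:} A point $x$, a radius $\varepsilon$, a first trial step
$\tau\in(0,\varepsilon)$, a tolerance $\delta>0$, and $0<\beta_1<\beta_2<1$.\\
\textbf{Initialization:} Take any $\xi_0\in\partial f(x)$. For $k=1,2,\ldots$,
do the following.
\begin{enumerate}
\item Let $g_k$ be the least norm element of $\conv\{\xi_0,\ldots,\xi_{k-1}\}$.
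If $\|g_k\|\leq\delta$, \textbf{stop}.
\item Set $d_k:=-g_k/\|g_k\|$. If
$f(x+\tau d_k)-f(x)\leq-\beta_1\tau\|g_k\|$, \textbf{stop}.
\item (Null step.) Set $t_k:=\tau$ and take any
$\xi_k\in\partial f(x+t_kd_k)$. If the inequality
\begin{equation}\label{null}
\xi_k^Td_k\geq-\beta_2\|g_k\|
\end{equation}
fails, use Mifflin's line search to replace them by $t_k\in(0,\tau)$ and
$\xi_k\in\partial f(x+t_kd_k)$ satisfying \eqref{null}.
\end{enumerate}
\end{algo}

A weakly convex function is weakly upper semismooth, so the line search is
finite \cite[Theorem 3.3]{MS}. For convex $f$ it is never called, because
failure of the test in Step~2 implies \eqref{null}.

\begin{remark}\label{diff}
Algorithm~\ref{alg} is the loop between two descent steps of
\cite[Algorithm 2]{MS}, with a fixed first trial step and without the optional
reset. It differs in the order of the tests. The two-point line search of
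\cite{MS} tries long steps first, and may declare a null step although $\tau$
gives sufficient decrease. We stop in that case, and the upper bound uses this.
Accepting long steps as well can only end the search sooner. The lower bound of
Theorem~\ref{lower} holds for either order.
\end{remark}

We work with the dual variables and cuts
\[
w_k:=g_k/\|g_k\|^2,\qquad \ell_i(w):=1-\xi_i^Tw .
\]

\begin{lemma}\label{dual}
The polyhedron $\{w:\ell_i(w)\leq0\text{ for }0\leq i<k\}$ is nonempty if and
only if $g_k\neq0$. In that case $w_k$ is its least norm point, and $g_k$ is a
convex combination of at most $n$ of $\xi_0,\ldots,\xi_{k-1}$.
\end{lemma}
\begin{proof}
Any $w$ in the polyhedron satisfies $g_k^Tw\geq1$, so $g_k\neq0$ and
$\|w\|\geq\|w_k\|$. Conversely, let $g_k\neq0$. Optimality of $g_k$ gives
$\xi_i^Tg_k\geq\|g_k\|^2$ for $i<k$, so $w_k$ lies in the polyhedron. The
subgradients with positive weight in $g_k$ lie in the hyperplane
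$\{\xi:\xi^Tw_k=1\}$, and Carath\'eodory's theorem in this hyperplane gives the
last claim.
\end{proof}

\section{Counting the cuts}\label{s3}

We begin with a bound for cuts that remain nearly tight at all later points.

\begin{lemma}\label{flat}
Let $\Gamma,U\geq1$. Suppose that $a_s,u_s\in\R^N$, $s=1,\ldots,S$, have norm at
most $U$ and
\[
a_s^Tu_s=1,\qquad -\Gamma\leq a_s^Tu_t\leq0\quad\text{for all }s<t.
\]
Then $S\leq2N(2\Gamma+3)^N\log(2U^2)$.
\end{lemma}
\begin{proof}
For $1\leq s\leq S+1$, let $\mathcal K_s$ be the convex hull of
$\mathcal B(0,1/(2U))$ and $\{u_t:t\geq s\}$. We have
$-\Gamma\leq a_s^Tu\leq1/2$ on $\mathcal K_{s+1}$. Put
$\theta:=1/(2\Gamma+3)$. The set $(1-\theta)u_s+\theta\mathcal K_{s+1}$ lies in
$\mathcal K_s$, and on it $a_s^Tu\ge 1-\theta(1+\Gamma)>1/2$. It is therefore
disjoint from $\mathcal K_{s+1}$, and
$\vol\mathcal K_s\geq(1+\theta^N)\vol\mathcal K_{s+1}$. Hence
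$(1+\theta^N)^S\leq(2U^2)^N$. It remains to use
$\log(1+\theta^N)\geq\theta^N/2$.
\end{proof}

Next, consider points $z_1,\ldots,z_T\in\R^D$, affine functions
$\ell_i(z)=c_i^T(z,1)$ for $i=1,\ldots,T$, and numbers $m_1<\cdots<m_T$. In the
applications, $z_j$ solves the $j$-th subproblem, $m_j$ is its optimal value,
and $\ell_j\leq0$ is the next cut. Its violation is $v_j:=\ell_j(z_j)$.

\begin{assumption}\label{A}
There are $K\geq1$, $R\geq2$ and an integer $r\geq1$ such that:
\begin{itemize}
\item[(i)] $\ell_i(z_j)\leq0$ for all $i<j$.
\item[(ii)] $\ell_i(z_j)\leq K(v_i+v_j)$ for all $j\leq i$.
\item[(iii)] For each $l$, there are a set $B_l\subset\{1,\ldots,l-1\}$ with
$|B_l|\leq r$ and weights $\lambda_{li}\geq0$ such that
\begin{equation}\label{kkt}
\sum_{i\in B_l}\lambda_{li}\ell_i(z_j)\geq m_l-m_j\qquad\text{for all }j.
\end{equation}
\item[(iv)] The numbers $\|(z_j,1)\|$, $\|c_j\|$ and $m_T-m_1$ are at most $R$.
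The numbers $v_j$ and $m_{j+1}-m_j$ are at least $1/R$.
\end{itemize}
\end{assumption}

An initial cut $\ell_0$ that is nonpositive at every $z_j$ may be allowed in
(iii), since deleting its term preserves \eqref{kkt}.

\begin{theorem}\label{count}
Suppose that Assumption~\ref{A} holds. Then $T\leq(C\log R)^r$, where $C$
depends only on $D$, $K$ and $r$.
\end{theorem}
\begin{proof}
Define the \emph{rank} of an interval $I\subset\{1,\ldots,T\}$ as
$\max_{l\in I}|B_l\cap I|$. It is at most $r$. We prove the following claim,
from which the theorem follows by induction on the rank.
\begin{quote}
Every interval $I=\{a,\ldots,b\}$ with $a<b$ has positive rank and is a union of
at most $C\log R$ intervals of smaller rank.
\end{quote}

\emph{Step 1: a cut with a large weight.} For $a<l\leq b$, put
\[
\mu_l:=\min_{a\leq k<l}v_k,\qquad
\Omega_l:=\max_{a\leq k<l}\frac{m_l-m_k}{v_k}.
\]
The sequence $\Omega_l$ is nondecreasing. Since $1/R\le v_k\leq R^2$, it lies in
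$[R^{-3},R^2]$. Fix $l$, and let $k$ attain the maximum. For $i\in B_l\cap I$,
both $v_i$ and $v_k$ are at least $\mu_l$, so (i) and (ii) give
$\ell_i(z_k)\leq2Kv_iv_k/\mu_l$. For $i<a$, we have $\ell_i(z_k)\leq0$. Thus
\eqref{kkt} with $j=k$ yields
\[
v_k\Omega_l=m_l-m_k\leq\frac{2Kv_k}{\mu_l}\sum_{i\in B_l\cap I}\lambda_{li}v_i .
\]
Consequently, some index $i=i(l)\in B_l\cap I$ satisfies
\begin{equation}\label{heavy}
\lambda_{li}v_i\geq\frac{\mu_l\Omega_l}{2Kr}.
\end{equation}
In particular, $I$ has positive rank.

\emph{Step 2: this cut remains nearly tight.} Let $l\leq j\leq b$. All terms of
the sum in \eqref{kkt} are then nonpositive, so each of them is at least
$m_l-m_j$. If $k'$ attains the minimum defining $\mu_l$, then
$m_j-m_l\leq m_j-m_{k'}\leq\mu_l\Omega_j$. Together with \eqref{heavy}, this
gives
\begin{equation}\label{tight}
-2Kr\,\frac{\Omega_j}{\Omega_l}\leq\frac{\ell_{i(l)}(z_j)}{v_{i(l)}}\leq0
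\qquad\text{for }l\leq j\leq b.
\end{equation}

\emph{Step 3: the splitting.} Set $l_0:=a+1$. Given $l_{s-1}$, let $l_s$ be the
smallest $l$ with $l_{s-1}<l\leq b$ and $i(l)\geq l_{s-1}$, if there is one. Let
$l_S$ be the last index so defined. Split $I$ into $\{a\}$ and the $S+1$
intervals starting at $l_0,\ldots,l_S$. The interval $\{a\}$ has rank zero. If
$J$ is one of the others and $l\in J$, then $i(l)$ belongs to $B_l\cap I$ but
not to $J$. Hence $J$ has smaller rank than $I$.

To bound $S$, put $i_s:=i(l_s)$ for $s=1,\ldots,S$, so that
$l_{s-1}\leq i_s<l_s$. Define
\[
u_s:=\frac{(z_{i_s},1)}{\Omega_{i_s}},\qquad
a_s:=\frac{\Omega_{i_s}}{v_{i_s}}\,c_{i_s}.
\]
These vectors have norm at most $R^4$, and $a_s^Tu_s=1$. For $t>s$ we have
$i_t\geq l_s$, so \eqref{tight} implies
\[
0\geq a_s^Tu_t\geq-2Kr\,\Omega_{i_s}/\Omega_{l_s}\geq-2Kr .
\]
Lemma~\ref{flat} gives $S\leq2(D+1)(4Kr+3)^{D+1}\log(2R^8)$, and the claim
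follows.
\end{proof}

\section{An upper bound on the number of null steps}\label{s4}

We now verify Assumption~\ref{A} for the least norm search. Weak convexity
enters only through condition (ii).

\begin{theorem}\label{upper}
Suppose that $f$ is $L$-Lipschitz and $\rho$-weakly convex on
$\mathcal B(x,\varepsilon)\subset\R^n$. Let $\delta\leq L/2$ and
$\rho\varepsilon\leq\kappa\delta$. Then Algorithm~\ref{alg} takes at most
\[
C\log^n(L/\delta)
\]
null steps, for any choice of the subgradients, where $C$ depends only on $n$,
$\beta_2$ and $\kappa$.
\end{theorem}
\begin{proof}
We may assume $x=0$, $f(0)=0$ and $L=1$. Suppose that iterations $1,\ldots,T$
are null steps. Take $z_j:=w_j$, $m_j:=\|w_j\|\in[1,1/\delta]$, and the cuts of
Section~\ref{s2}. By \eqref{null},
\begin{equation}\label{vj}
v_j=1+\xi_j^Td_j/\|g_j\|\geq1-\beta_2 .
\end{equation}
Condition (i) is contained in Lemma~\ref{dual}. By the same lemma,
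$g_l=\sum_i\theta_i\xi_i$ is a convex combination of at most $n$ earlier
subgradients. The Cauchy--Schwarz inequality gives
\[
\sum_im_l\theta_i\ell_i(w_j)=m_l(1-g_l^Tw_j)\geq m_l-m_j,
\]
which is (iii) with $r=n$.

For $j<T$, the point $w_{j+1}$ lies in the polyhedron whose least norm point is
$w_j$, and $\xi_j^T(w_{j+1}-w_j)\geq v_j$. Therefore
\[
m_{j+1}^2-m_j^2\geq\|w_{j+1}-w_j\|^2\geq(1-\beta_2)^2 .
\]
It follows that (iv) holds with $R:=4/((1-\beta_2)^2\delta)$.

It remains to prove (ii). Put $p_k:=\max\{\xi_k^Td_k,0\}$, and let
$\xi'_k\in\partial f(\tau d_k)$ be the first subgradient taken in Step~3. Either
$t_k=\tau$ and $\xi_k=\xi_k'$, or $(\xi'_k)^Td_k<0$. Apply \eqref{wc} at
$y'=\tau d_k$, first with $y=0$ and then with $y=t_kd_k$. Since the test in
Step~2 has failed, both cases give
\begin{equation}\label{two}
f(\tau d_k)\leq\tau p_k+\tfrac12\rho\tau^2,\qquad
f(t_kd_k)\geq f(\tau d_k)-\tfrac12\rho\tau^2\geq-\tau\|g_k\|-\tfrac12\rho\tau^2 .
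\end{equation}
Another application of \eqref{wc} gives
\[
f(\tau d_j)\geq f(t_id_i)+\tau\xi_i^Td_j-\tau p_i-2\rho\tau^2 .
\]
In view of \eqref{two}, we obtain $\xi_i^Td_j\leq p_i+p_j+\|g_i\|+3\rho\tau$.
Now let $j\leq i$. Then $\|g_j\|\geq\|g_i\|>\delta$. Also
$p_k/\|g_k\|\leq v_k$ for every $k$. Hence
\[
\ell_i(w_j)=1+\xi_i^Td_j/\|g_j\|\leq v_i+v_j+2+3\kappa .
\]
By \eqref{vj}, condition (ii) holds with $K:=1+(2+3\kappa)/(1-\beta_2)$.
Theorem~\ref{count} completes the proof.
\end{proof}

The hypothesis on $\rho$ cannot simply be removed.

\begin{theorem}\label{noncvx}
There is an absolute constant $L$ with the following property. For every integer
$M\geq1$ and every $\tau$, there is an $L$-Lipschitz $C^\infty$ function on
$\R^2$ on which Algorithm~\ref{alg}, with $x=0$ and $\delta=1/(2M)$, takes at
least $M$ null steps.
\end{theorem}
\begin{proof}
Put $\xi_0:=(0,1/M)$. For $1\leq k\leq M$, put $\xi_k:=(1,-(k-1)/M)$ and
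$w_k:=(k-1,M)$. Then $\xi_0^Tw_k=1$, $\xi_i^Tw_k=k-i$ for $i\geq1$, and
\[
w_k=(k-1)\xi_{k-1}+\big(M^2+(k-1)(k-2)\big)\xi_0 .
\]
Thus $w_k$ satisfies the optimality conditions for the least norm point in
Lemma~\ref{dual}. Moreover, $\|g_k\|>\delta$ and $\xi_k^Td_k=0$. The points
$y_0:=0$ and $y_k:=\tau d_k$ are distinct. Fix a compactly supported $C^\infty$
function $\chi$ that equals $1$ near the origin, and set
\[
f(y):=\sum_{k=0}^M\xi_k^T(y-y_k)\,\chi\big((y-y_k)/\mu\big),
\]
with $\mu>0$ so small that the supports are disjoint. The Lipschitz constant of
$f$ is bounded in terms of $\chi$ alone. Since $f(y_k)=0$ and
$\nabla f(y_k)=\xi_k$, the first $M$ iterations are null steps.
\end{proof}

\section{A matching lower bound}\label{s5}

Fix an integer $M\geq2$. We construct a convex function on which the search
takes at least $M^n$ null steps, with $L/\delta$ only exponential in $M$.

A quantity is called \emph{moderate} if its absolute value is at most $2^{CM}$,
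where $C$ depends only on the dimension. Each construction below has three
parameters $\eta^{-1}$, $A$ and $W$, which are chosen in this order as
sufficiently large moderate numbers.

\subsection{Staircases}

We first describe slow runs for the objective $s+\|z\|^2/2$ in which the most
violated constraint is appended at each step.

\begin{definition}
A \emph{staircase} of dimension $d$ and length $T$ consists of affine functions
$h_0,\ldots,h_T$ of $(s,z)\in\R\times\R^{d-1}$ and points $P_j=(s_j,z_j)$,
$1\leq j\leq T+1$, such that $h_0=-s$, $P_1=0$, and:
\begin{itemize}
\item[(S1)] $h_i(P_j)\leq0$ for $i<j$. For $j\leq T$, we have $h_j(P_j)\geq1$
and $h_j(P_j)>h_i(P_j)$ for all $i\neq j$.
\item[(S2)] $\partial h_i/\partial s\leq-1$ for all $i$.
\item[(S3)] For every $j$ and every $\Lambda\geq1$, there are $\nu_i\geq0$ with
$(\Lambda,z_j)=-\sum_i\nu_i\nabla h_i$, where the sum runs over the indices
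$i<j$ with $h_i(P_j)=0$.
\end{itemize}
\end{definition}

Note that $s_j\geq0$ by (S1), and that $\sum_i\nu_i\leq\Lambda$ by (S2).

\begin{lemma}\label{stair}
For every $d\geq1$, there is a staircase of dimension $d$ and length at least
$M^d$ whose coefficients and points are moderate.
\end{lemma}
\begin{proof}
Put $F_1:=-s$ and
\[
F_k:=2^{3M+3-k}\big(1-4^{-k}(s+4)\big),\qquad k=2,\ldots,M+1 .
\]
These functions satisfy (S2). At $s=4^k-4$ we have $F_k=0$ and $F_i\leq0$ for
$i<k$. If $k\leq M$, then $F_{k+1}$ is the unique largest of them at this point,
and its value is at least $1$. Thus $h_j:=F_{j+1}$ and $P_j:=4^j-4$ settle the
case $d=1$.

Suppose that $(h_i,P_j)$ is a moderate staircase of dimension $d$ and length
$T$. We insert $M$ copies of it in the space of variables $(s,y,z)$, where
$y\in\R$. For $1\leq k\leq M$, define
\begin{gather*}
\sigma_k:=\frac{4^ky+4^{-k}(s+4)-2}{\eta},\qquad\zeta_k:=4^{-k}\sqrt\eta,\\
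H_{k,0}:=-2^{-k}W\eta\,\sigma_k,\qquad
H_{k,i}:=A\,h_i(\sigma_k,z/\zeta_k)\quad(1\leq i\leq T),\\
P_{k,j}:=\big(4^k-4,\ 4^{-k}(1+\eta s_j),\ \zeta_kz_j\big)\quad(1\leq j\leq T+1).
\end{gather*}
Also put $Q_k:=(4^k-4,0,0)$ for $1\leq k\leq M+1$. The new list of functions
starts with $F_1$ and continues with $H_{k,0},\ldots,H_{k,T},F_{k+1}$ for
$k=1,\ldots,M$. The new list of points consists of
$Q_k,P_{k,1},\ldots,P_{k,T+1}$ for $k=1,\ldots,M$, followed by $Q_{M+1}$. The
length is $M(T+2)$, all data are moderate, and (S2) holds once the parameters
are large.

We check (S1). At $P_{k,j}$ we have $(\sigma_k,z/\zeta_k)=P_j$. At $P_{k',j}$
with $k'\neq k$,
\[
\eta\sigma_k\geq4^{k-k'}+4^{k'-k}-2\geq2,\qquad\|z/\zeta_k\|\leq4^M\|z_j\| .
\]
At $Q_{k'}$ with $k'>k$, we have $\eta\sigma_k\geq2$ and $z=0$. By (S2) for the
old staircase, a small $\eta$ makes every $H_{k,i}$ negative at all points of
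these two kinds. This proves the first assertion of (S1). It also shows that
$F_{k+1}$ is the unique largest function at $P_{k,T+1}$. If $A>2^{3M+3}$, then
$H_{k,j}$ is the unique largest function at $P_{k,j}$ for $j\leq T$, with value
at least $A$. Finally,
\[
H_{k,0}(Q_k)=2^{-k}W>2^{-k'}W(2-4^{k-k'})=H_{k',0}(Q_k)\qquad\text{for }k'>k,
\]
while $H_{k',0}(Q_k)<0$ for $k'<k$. The remaining functions do not involve $W$.
A large $W$ therefore makes $H_{k,0}$ the unique largest function at $Q_k$, with
value at least $1$.

At $Q_k$, condition (S3) follows from $F_k$ alone. For $P_{k,j}$, take the old
multipliers for $\Lambda_0:=1+\eta s_j\in[1,2]$. Then
\[
-\zeta_k^2\sum_i\nu_i\nabla\big[h_i(\sigma_k,z/\zeta_k)\big]
=\big(64^{-k}\Lambda_0,\ 4^{-k}\Lambda_0,\ \zeta_kz_j\big).
\]
Each function in brackets is a positive multiple of $H_{k,i}$. The last two
entries on the right are those of $P_{k,j}$. The first is less than $1$, and
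adding a positive multiple of $-\nabla F_k$ raises it to any $\Lambda\geq1$.
\end{proof}

\subsection{The objective function}

To gain the last factor of $M$, we place copies of a staircase of dimension
$n-1$ near $M$ extreme rays of a circular cone.

\begin{theorem}\label{lower}
Let $n\geq3$. There is $c_n>0$ such that, whenever $L/\delta$ is sufficiently
large in terms of $n$, there are a convex piecewise linear $L$-Lipschitz
function $f:\R^n\to\R$ with bounded sublevel sets and a subgradient
$\xi_0\in\partial f(0)$ for which Algorithm~\ref{alg} at $x=0$ takes at least
$c_n\log^n(L/\delta)$ null steps. This holds for all
$\varepsilon,\tau,\beta_1,\beta_2$, and $f$ is differentiable at the trial
points of these steps.
\end{theorem}
\begin{proof}
\emph{Step 1: the cone.} For $\theta\in[0,1/4]$, define orthogonal unit vectors
in the span of $e_1,e_2,e_3$ by
\[
c(\theta):=\frac{(1,\sqrt2\,\theta,\theta^2)}{1+\theta^2},\qquad
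b(\theta):=\frac{(\theta^2,-\sqrt2\,\theta,1)}{1+\theta^2}.
\]
Direct multiplication gives
\begin{equation}\label{ip}
c(\theta)^Tc(\theta')=b(\theta)^Tb(\theta')\geq0.88,\qquad
0.88(\theta-\theta')^2\leq b(\theta)^Tc(\theta')\leq(\theta-\theta')^2 .
\end{equation}
For $1\leq k\leq M$, put $\theta_k:=4^{-k}$, $c_k:=c(\theta_k)$,
$b_k:=b(\theta_k)$, and
\[
\alpha_k:=4\theta_k^2,\qquad R_k:=2^{10k},\qquad
\varphi_k:=(c_k-b_k/\alpha_k)/R_k .
\]
By \eqref{ip}, the number $(c_i-b_i/\alpha_i)^Tc_k$ exceeds $1/2$ for $i<k$, is
less than $-1/2$ for $i=k+1$, and is at least $-16^{i-k}/4$ for $i>k$. Hence
\begin{equation}\label{floors}
\varphi_i^T(R_kc_k)\
\begin{cases}
>2,&i<k,\\
=1,&i=k,\\
<-2^{-11},&i=k+1,\\
\geq-2^{-14},&i\geq k+2 .
\end{cases}
\end{equation}
Similarly, $\varphi_1^Te_3<-2^{-9}$ and $\varphi_i^Te_3\geq-2^{-14}$ for
$i\geq2$. Also $e_3^T(R_kc_k)>2$.

\emph{Step 2: the subgradients.} Take the staircase of Lemma~\ref{stair} with
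$d=n-1$, and write $h_i(s,z)=p_i-q_is-a_i^Tz$, where $q_i\geq1$. For each $k$,
identify $\R^{n-2}$ isometrically with $\{c_k,b_k\}^\perp$, set
$\zeta_k:=\sqrt{\eta/\alpha_k}$, and define
\begin{align*}
w_{k,j}&:=R_k\big[(1+\eta s_j/\alpha_k)c_k+\eta s_jb_k+\zeta_kz_j\big],
&&1\leq j\leq T+1,\\
\psi_{k,i}&:=\frac{q_ib_k}{R_k\eta}+\frac{a_i}{R_k\zeta_k}-p_i\varphi_k,
\qquad\xi_{k,i}:=\varphi_k+A_{k,i}\psi_{k,i},&&0\leq i\leq T.
\end{align*}
Here $A_{k,i}:=A\geq1$ for $i\geq1$, and $A_{k,0}:=WR_k\eta\geq1$, so that
$\xi_{k,0}=\varphi_k+Wb_k$. By construction,
\begin{equation}\label{copy}
\varphi_k^Tw_{k,j}=1,\qquad\xi_{k,i}^Tw_{k,j}=1-A_{k,i}h_i(P_j).
\end{equation}
The distance from $w_{k,j}$ to $R_kc_k$ is at most $\sqrt\eta$ times a moderate
number independent of $\eta$. Thus the comparisons of Step~1 hold at $w_{k,j}$
up to errors smaller than any fixed constant.

Call $w$ \emph{$k$-safe} if $\|w\|\geq1$ and $b_k^Tw\geq16^{-M}\|w\|$. The first
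term of $\psi_{k,i}$ is of order $\eta^{-1}$, while the others are of order at
most $\eta^{-1/2}$. For small $\eta$, we therefore have
$\psi_{k,i}^Tw\geq(2+\|\varphi_k\|)\|w\|$ at every $k$-safe $w$, and so
\begin{equation}\label{safe}
\xi_{k,i}^Tw\geq2\qquad\text{for all }i\text{ and all $k$-safe }w .
\end{equation}
The vector $e_3$ is $k$-safe for every $k$. So is $w_{k',j}$ for $k'\neq k$,
because \eqref{ip} gives $b_k^Tc_{k'}\geq7\cdot16^{-M}$.

Let $\mathcal G$ be the list that starts with $e_3$ and continues with
$\varphi_k,\xi_{k,0},\ldots,\xi_{k,T}$ for $k=1,\ldots,M$. The \emph{dual point}
of an initial segment of $\mathcal G$ is the least norm $w$ satisfying
$\xi^Tw\geq1$ for all $\xi$ in that segment. We prove the following claim.
\begin{quote}
Every nonempty proper initial segment has a dual point $w$, and
$\|w\|\leq2R_M$. The next vector of the list is the unique minimizer of
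$\xi^Tw$ over $\mathcal G$, and the minimum is negative.
\end{quote}
For the segment consisting of $e_3$, the dual point is $e_3$, and the claim
follows from Step~1 and \eqref{safe}.

\emph{Step 3: the segment ending with $\varphi_k$.} Consider
$\hat w:=\frac89R_k(c_k-\alpha_kb_k/8)$. We have $\varphi_k^T\hat w=1$ and
$e_3^T\hat w=\frac49R_k\theta_k^2/(1+\theta_k^2)>1$. Let $i<k$. By \eqref{ip},
$\varphi_i^Tb_k<0$, so \eqref{floors} gives $\varphi_i^T\hat w>1$. Furthermore,
$b_i^T(c_k-\alpha_kb_k/8)\geq7\theta_k^2$, so $\hat w$ is $i$-safe. Thus
$\hat w$ is feasible, and the dual point $w$ satisfies
$\|w\|\leq\|\hat w\|\leq0.9R_k$. From $\varphi_k^Tw\geq1$ we get
\[
\gamma:=-b_k^Tw\geq\alpha_k(R_k-\|w\|)\geq0.4\,\theta_k^2R_k\geq1 .
\]
For $i>k$, put $\lambda:=\theta_i/\theta_k\leq1/4$. The identity
\[
(1+\theta_i^2)b_i=\lambda(1+\theta_k^2)b_k+(1-\lambda)e_3
-\theta_i(\theta_k-\theta_i)e_1
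\]
and the inequality $e_3^Tw\geq1$ imply
\[
-b_i^Tw\leq\lambda\big(\tfrac{17}{16}\gamma+\theta_k^2R_k\big)\leq0.9\gamma .
\]
Hence $\xi_{k,0}^Tw=\varphi_k^Tw-W\gamma$, whereas
$\xi_{i,0}^Tw\geq\varphi_i^Tw-0.9W\gamma$ for $i>k$, and $\xi_{i,0}^Tw\geq1$ for
$i<k$. The other vectors of $\mathcal G$ do not involve $W$. For large $W$, the
claim follows.

\emph{Step 4: the segment ending with $\xi_{k,j-1}$, where $1\le j\le T+1$.} We
show that its dual point is $w_{k,j}$. This point is feasible by Step~1,
\eqref{copy}, \eqref{safe} and (S1). Put
$\Lambda:=1+\eta s_j/\alpha_k+\eta s_j\alpha_k\in[1,2]$. Substituting
$c_k=R_k\varphi_k+b_k/\alpha_k$ gives
\[
\frac{w_{k,j}}{R_k^2}=\Big(1+\frac{\eta s_j}{\alpha_k}\Big)\varphi_k
+\zeta_k^2\Big[\frac{\Lambda b_k}{R_k\eta}+\frac{z_j}{R_k\zeta_k}\Big].
\]
With the multipliers from (S3), the bracket equals
\[
\sum_i\nu_i(\psi_{k,i}+p_i\varphi_k)
=\sum_i\frac{\nu_i}{A_{k,i}}\,\xi_{k,i}
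+\sum_i\nu_i\Big(p_i-\frac1{A_{k,i}}\Big)\varphi_k .
\]
The total coefficient of $\varphi_k$ is at least
$1-2\zeta_k^2(1+\max_i|p_i|)$, which is positive for small $\eta$. Thus
$w_{k,j}$ is a nonnegative combination of vectors of the segment whose
constraints are active at $w_{k,j}$. It is therefore the dual point.

If $j\leq T$, then $\xi_{k,j}^Tw_{k,j}\leq1-A$. By \eqref{copy}, (S1) and
\eqref{safe}, every other $\xi_{k',i}$ gives a larger value. For large $A$, so
do $e_3$ and all the $\varphi_i$. If $j=T+1$ and $k<M$, then $e_3$ and all the
$\xi_{k',i}$ give values at least $1$. By \eqref{floors}, the unique minimizer
is then $\varphi_{k+1}$, and its value is negative. The claim is proved.

\emph{Step 5: the run.} Define
\[
f_0(y):=\max\Big\{\max_{\xi\in\mathcal G}\xi^Ty,\ \mu\|y\|_\infty\Big\},
\]
where $\mu>0$ is so small that the second term is inactive in the finitely many
directions $-w$ of the claim. Start with $\xi_0=e_3\in\partial f_0(0)$. Since
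$f_0\geq0=f_0(0)$, the test in Step~2 of Algorithm~\ref{alg} always fails. By
Lemma~\ref{dual} and the claim, $f_0$ is differentiable at each successive trial
point, and its gradient there is the next vector of $\mathcal G$. The norms
$\|g_k\|$ are at least $1/(2R_M)$ until the list is exhausted.

The Lipschitz constant $L_0$ of $f_0$ is moderate, so $2R_ML_0<2^{CM}$ for some
$C=C(n)$. Take $M:=\lfloor C^{-1}\log_2(L/\delta)\rfloor$ and
$f:=(L/L_0)f_0$, and scale $\xi_0$ accordingly. The norms $\|g_k\|$ now exceed
$\delta$, so the search takes at least $M(T+2)\geq M^n$ null steps.
\end{proof}

No step of any length decreases this function. The two-point line search of
\cite{MS} therefore returns the same subgradients, as stated in
Remark~\ref{diff}.

\section{Two related methods}\label{s6}

Theorem~\ref{count} applies to other methods that keep all their cuts.

Let $Q\subset\R^n$ be compact and convex, let $\phi$ be convex and
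differentiable, and let $\xi_0\in Q$. For $j\geq1$, the \emph{fully corrective
Frank--Wolfe method} takes a minimizer $x_j$ of $\phi$ over
$\conv\{\xi_0,\ldots,\xi_{j-1}\}$ and a minimizer $\xi_j$ of
$\nabla\phi(x_j)^T\xi$ over $\xi\in Q$. Its gap
$v_j:=\nabla\phi(x_j)^T(x_j-\xi_j)$ is an upper bound on
$\phi(x_j)-\min_Q\phi$.

Let $f$ be convex, and let $y_0:=x$. The \emph{null step loop of the proximal
bundle method}, with proximal parameter scaled to one, takes $(y_j,t_j)$ to
minimize $t+\|y-x\|^2/2$ subject to
\begin{equation}\label{cuts}
\ell_i(y,t):=f(y_i)+\xi_i^T(y-y_i)-t\leq0,\qquad0\leq i<j,
\end{equation}
where $\xi_i\in\partial f(y_i)$. Its gap is $v_j:=f(y_j)-t_j$.

\begin{corollary}
Let $\Gamma\geq2$ and $0<\delta\leq1$. For the first method, suppose that
$Q\subset\mathcal B(0,\Gamma)$, and that $\nabla\phi$ is $\Gamma$-Lipschitz with
norm at most $\Gamma$ on $Q$. For the second, suppose that $f$ is
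$\Gamma$-Lipschitz. In either case, $v_j\leq\delta$ for some
$j\leq C\log^{n+1}(\Gamma/\delta)$, where $C$ depends only on $n$.
\end{corollary}
\begin{proof}
Suppose that $v_j>\delta$ for $j\leq T$. We verify Assumption~\ref{A} with
$D=r=n+1$ and $K=1$.

For the first method, take
\[
z_j:=(\nabla\phi(x_j),\nabla\phi(x_j)^Tx_j),\qquad
\ell_i(y,t):=t-y^T\xi_i,\qquad m_j:=-\phi(x_j).
\]
Optimality of $x_j$ gives (i), and optimality of $\xi_j$ gives
$\ell_i(z_j)\leq v_j$. Write $x_l=\sum_i\lambda_i\xi_i$ as a convex combination
of at most $n+1$ earlier points. Then
\[
\sum_i\lambda_i\ell_i(z_j)=\nabla\phi(x_j)^T(x_j-x_l)\geq m_l-m_j .
\]
The descent lemma on the segment $[x_j,\xi_j]$ gives
$m_{j+1}-m_j\geq\delta^2/(8\Gamma^3)$.

For the second method, assume $x=0$ and $f(0)=0$. Take $z_j:=(y_j,t_j)$ and
$m_j:=t_j+\|y_j\|^2/2$. Condition (i) is feasibility, and convexity gives
$\ell_i(z_j)\leq v_j$. The vector $-y_l=\sum_i\lambda_i\xi_i$ is a convex
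combination of the subgradients of at most $n+1$ active cuts. Hence
\[
\sum_i\lambda_i\ell_i(z_j)=m_l-m_j+\tfrac12\|y_j-y_l\|^2,
\]
which gives (iii), and also $m_{j+1}-m_j\geq\frac12\|y_{j+1}-y_j\|^2$. The cut
$\ell_j$ gives $m_{j+1}-m_j\geq v_j-2\Gamma\|y_{j+1}-y_j\|$. Together, these
imply $m_{j+1}-m_j\geq\delta^2/(32\Gamma^2)$. Moreover, $\|y_j\|\leq\Gamma$ and
$|t_j|\leq\Gamma^2$.

In both cases, (iv) holds with $R$ equal to a fixed power of $\Gamma/\delta$.
\end{proof}

\section{Conclusion}\label{s7}

For convex objectives in fixed dimension $n\geq3$, the worst-case number of null
steps of Algorithm~\ref{alg} is of order $\log^n(L/\delta)$. The upper bound
survives weak convexity at radii proportional to the tolerance, but not
arbitrary nonconvexity. The result concerns the dependence on the accuracy. Our
constant is $n^{O(n^2)}$, so the estimate $O(L^2/\delta^2)$ remains the better
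one when $n$ is large and the accuracy is modest. The proof also uses every
stored cut, and we make no claim for the reset strategy of \cite{MS}. It would
be interesting to know whether a bundle of bounded size suffices for a
polylogarithmic bound.

\appendix
\section{Kelley's method}\label{app}

Let $f:\R^n\to\R$ be convex and $L$-Lipschitz, let $X$ be a compact convex set
of diameter $D_X>0$, and let $y_0\in X$. Kelley's method takes $z_j=(y_j,t_j)$
to minimize $t$ subject to $y\in X$ and \eqref{cuts}. The gap
$v_j=f(y_j)-t_j$ is an upper bound on $f(y_j)-\min_Xf$. The optimal values may
increase by arbitrarily small amounts, so Theorem~\ref{count} does not apply.
Its induction on the rank still works, with a different choice of $i(l)$.

\begin{theorem}
Suppose that each $y_j$ is the lexicographically smallest solution of its
subproblem; this holds in particular if the solutions are unique. Then
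$v_j\leq\delta$ for some $j\leq C\log^{n+1}(2+LD_X/\delta)$, where $C$ depends
only on $n$.
\end{theorem}
\begin{proof}
Normalize so that $L=D_X=1$, $y_0=0$ and $f(0)=0$. Suppose that $v_j>\delta$ for
$j\leq T$. Then $-1\leq t_j\leq0$ and $\delta<v_j\leq2$.

Order points $(y,t)$ first by $t$ and then lexicographically by $y$. The points
$z_j$ increase strictly, and the set of points smaller than $z_l$ is convex.
Hence no point of $\conv\{z_1,\ldots,z_{l-1}\}$ satisfies all the cuts with
$i<l$, although $z_l$ does. By Helly's theorem in $\R^{n+1}$, there is a set
$B_l$ of at most $n+1$ indices $i<l$ such that every point of this convex hull
violates a cut with index in $B_l$. Define the rank of an interval using these
sets. As in Theorem~\ref{count}, it suffices to show that every interval
$I=\{a,\ldots,b\}$ with $a<b$ has positive rank and splits into
$O(\log(2+1/\delta))$ intervals of smaller rank.

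Put $N:=n+2$, $u_j:=(z_j,1)/v_j\in\R^N$, and write $\ell_i(z)=c_i^T(z,1)$. Then
$\|u_j\|\leq2/\delta$, $\|c_i\|\leq3$, and
\[
c_i^Tu_j\leq1\ \text{ for all }i,j,\qquad c_j^Tu_j=1,\qquad
c_i^Tu_j\leq0\ \text{ for }i<j .
\]
For $a<l\leq b$, let $\Delta_l$ be the largest absolute determinant of $N$
vectors chosen from $e_1/3,\ldots,e_N/3$ and $u_a,\ldots,u_{l-1}$. This sequence
is nondecreasing and lies in $[3^{-N},(2/\delta)^N]$. Split $I$ into $\{a\}$ and
$O(\log(2+1/\delta))$ intervals, on each of which $\Delta_l$ is at most twice
its first value.

Fix one of the latter intervals, say $J$, and a basis attaining the maximum at
its first index. By Cramer's rule, the coordinates of $u_j$ in this basis lie in
$[-2,2]$ whenever $a\leq j<\max J$. Let $u$ be the sum of $u_a$ and those basis
vectors that were chosen from the $u_j$. For $l\in J$, the vector $u$ is a
positive multiple of $(z,1)$ with $z\in\conv\{z_a,\ldots,z_{l-1}\}$. Hence
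$c_{i(l)}^Tu>0$ for some $i(l)\in B_l$, and necessarily $i(l)\geq a$. In
particular, $I$ has positive rank. Each of the at most $N+1$ summands of $u$
contributes at most $1$ to $c_{i(l)}^Tu$, so each contributes more than $-N$.
Therefore $|c_{i(l)}^Te|\leq N$ for every basis vector $e$.

Split $J$ as in Step~3 of the proof of Theorem~\ref{count}, starting from
$l_0:=\min J$. All the pieces have smaller rank than $I$. For $s<t$, we have
$c_{i_s}^T(u_{i_s}-u_{i_t})\geq1$, so the coordinate vectors of $u_{i_s}$ and
$u_{i_t}$ are at least $N^{-2}$ apart in the maximum norm. The cube $[-2,2]^N$
contains at most $(4N^2+1)^N$ such points. Thus the number of pieces of $J$ is
bounded in terms of $n$, which completes the proof.
\end{proof}

\end{document}
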